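# An elementary convergence proof for the dynamic look-ahead Monte Carlo algorithm with independent samples at each date

Claude

*Autonomous unpublished manuscript*

**Abstract.** Egloff, Kohler and Todorovic estimate the continuation values of a Bermudan option by truncated least squares splines, choosing the degree, the knot distance and the look-ahead from the data. We give a short proof of their consistency and rate of convergence theorems for bounded Markov processes and bounded payoffs. It uses a leave-one-out identity and one variance computation, and needs no covering numbers or exponential inequalities. For $(p,C)$-smooth continuation values in dimension $d$ it gives the rate $n^{-2p/(2p+d)}$, without the original logarithmic factor. We make explicit two conditions that the original proof uses tacitly. The samples of different dates must be independent. For the rate, the original grid of knot distances requires $(2p+d)\log 2\ge1$, which excludes only $d=1$ with $p<0.2213\ldots$; a finer grid removes this exception. Counterexamples show that neither condition can be omitted.

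## 1. Introduction

The holder of a Bermudan option may exercise it at any one of finitely many dates. If the risk factors form a Markov process $X_0,\dots,X_T$ and $f_t$ is the discounted payoff, the price is

$$V_0=\sup_\tau \mathbf E f_\tau(X_\tau),$$

where $\tau$ ranges over the stopping times with values in $\{0,\dots,T\}$. An optimal rule is to exercise as soon as the payoff reaches the continuation value $q_t$. The numerical task is therefore to estimate $q_0,\dots,q_{T-1}$.

Tsitsiklis and Van Roy [13] and Longstaff and Schwartz [9] do this by fitting functions to simulated paths. Egloff [4] connects their methods through a look-ahead parameter. Egloff, Kohler and Todorovic [5] choose this parameter and a spline space from the data. Their main results are consistency ([5], Theorem 4.1) and, for $(p,C)$-smooth continuation values, the bound

$$\mathbf E\int|\hat q_{n,t}-q_t|^2\,d\mu_t\le \mathit{const}\cdot C^{2d/(2p+d)}\Big(\frac{\log n}{n}\Big)^{2p/(2p+d)}\tag{1.1}$$

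([5], Theorem 4.4). Here $\mu_t$ is the law of $X_t$, which is arbitrary apart from having bounded support.

Each of the two proofs in [5] splits the error into nine terms. These are controlled by Hoeffding's or Bernstein's inequality, a peeling argument, a propagation estimate from [4], and the covering number argument behind Theorem 11.3 of Györfi, Kohler, Krzyżak and Walk [7]. Related results are surveyed in [8]. Among later work, Zanger [15] treats the Longstaff–Schwartz algorithm with a single set of paths for approximation sets of finite Vapnik–Chervonenkis dimension. Bayer, Redmann and Schoenmakers [1] avoid empirical processes and the logarithm, but they replace least squares by an estimate that needs a known Gram matrix.

In this paper both theorems follow from one oracle inequality. We need four short lemmas and prove all of them. Their origins are as follows.

- The least squares bound (Lemma 6.1) and its leave-one-out proof are due to Mourtada, Vaškevičius and Zhivotovskiy ([11], Theorem 1), who build on Forster and Warmuth [6]. This is the closest earlier work as regards method. They treat the minimizer of minimal norm. We argue from the normal equations, which covers the arbitrary minimizers allowed in [5]. Leave-one-out fits also appear in option pricing in [14], where they serve to remove look-ahead bias.
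- The bound for splitting the sample (Lemma 6.2) is of a standard type; see [7], Chapter 7. As in [5], we can afford a remainder that is linear in the number of candidates. We obtain it by completing a square.
- The propagation estimate (Lemma 6.3) is Egloff's ([4], Proposition 6.4).
- The spline approximation (Lemma 6.4) is the classical quasi-interpolation argument; see [3].

The simplification arises because the first two lemmas bound the expected $L_2(\mu_t)$ error directly. Empirical norms never have to be compared with true norms over a function space.

The statements printed in [5] need two corrections. First, the proofs there treat the design points of date $t$ as an independent sample from $\mu_t$ given the data of later dates, whereas the algorithm takes the design points of all dates from the same paths. We assume the independence that the proofs use. Without it, even consistency can fail for an admissible choice of least squares minimizers (Proposition 5.2). Second, the knot distance chosen in the proof of (1.1) lies outside the grid of [5] when $d=1$ and $p<(1/\log2-1)/2=0.2213\ldots$, and in this range (1.1) is false (Proposition 5.1). Under independence we prove (1.1), and remove its logarithm, in all other cases. With a finer grid we prove it in all cases.

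Section 2 recalls the stopping problem and Section 3 defines the algorithm. The results are stated in Section 4 and the counterexamples in Section 5. All proofs are in Section 6.

## 2. Optimal stopping and look-ahead cash flows

Throughout, $X_0,\dots,X_T$ is a Markov process and $f_0,\dots,f_T$ are measurable functions such that

$$X_t\in[-A,A]^d\ \text{ a.s.},\qquad 0\le f_t\le L\ \text{ on }[-A,A]^d.\tag{2.1}$$

We write $\|\cdot\|_t$ for the norm of $L_2(\mu_t)$. The continuation values satisfy

$$q_T=0,\qquad q_t(x)=\mathbf E[v_{t+1}(X_{t+1})\mid X_t=x],\qquad\text{where } v_s=\max(f_s,q_s).\tag{2.2}$$

Let $0\le w\le T-t-1$ and $u=t+w+1$. Given functions $h_{t+1},\dots,h_u$ and a path $x_{t+1},\dots,x_u$, define backward

$$\vartheta_u=\max(f_u,h_u)(x_u),\qquad
\vartheta_s=\begin{cases}f_s(x_s),&\text{if } f_s(x_s)\ge h_s(x_s),\\ \vartheta_{s+1},&\text{otherwise,}\end{cases}\qquad t<s<u.\tag{2.3}$$

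The cash flow with look-ahead $w$ is $\vartheta_{t+1:w}(h)=\vartheta_{t+1}$. It is what a holder receives who exercises according to $h$ and, failing exercise, sells the option at date $u$ for $h_u(x_u)$. This is the function (2.8) of [5]. It is bounded in absolute value by $L$ if the $h_s$ are.

## 3. The Monte Carlo algorithm

Let $n\ge3$, $n_2=n_3=\lfloor n/3\rfloor$ and $n_1=n-n_2-n_3$, so that $n_1,n_2\ge n/5$. Fix $w_{\max}\in\{0,\dots,T-1\}$ and a finite family $(\mathcal H_\pi)_{\pi\in\mathcal P_n}$ of finite-dimensional linear spaces of bounded measurable functions. Put $T_Lz=\max\{-L,\min\{L,z\}\}$.

Set $\hat q_{n,T}=0$ and proceed for $t=T-1,\dots,0$. At date $t$ we use $n$ paths $(X^t_{i,t},\dots,X^t_{i,T})$, $i=1,\dots,n$, subject to the following condition.

**(I)** *The paths of date $t$ are independent copies of $(X_t,\dots,X_T)$, and they are independent of the data used at later dates.*

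For every $w\le\min\{w_{\max},T-t-1\}$ form the pairs

$$(X^t_{i,t},Y^w_{i,t}),\qquad Y^w_{i,t}=\vartheta_{t+1:w}(\hat q_n)(X^t_{i,t+1},\dots,X^t_{i,t+w+1}).\tag{3.1}$$

The first $n_1$ pairs are the learning sample and the next $n_2$ are the testing sample. The estimate is built in three steps.

1. For each $\pi\in\mathcal P_n$, minimize the sum of squared residuals on the learning sample over $\mathcal H_\pi$. Apply $T_L$ to the minimizer and call the result $\hat q^{w,\pi}_{n,t}$.
2. Among these candidates, let $\hat q^w_{n,t}$ be one with the smallest sum of squared residuals on the testing sample.
3. Choose $\hat w_t$ from the data and set $\hat q_{n,t}=\hat q^{\hat w_t}_{n,t}$.

If the minimizer in step 1 is not unique, any measurable choice based on the learning sample and the data of later dates is allowed. In [5], $\hat w_t$ maximizes a simulated lower bound for the option value on the remaining $n_3$ paths. Our results hold for this and every other measurable choice of $\hat w_t$.

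**Remark 3.1.** In the description of the algorithm in [5], the paths of date $t$ are simulated anew from date $t$ onward. Their starting points, however, are *recycled*: $X^t_{i,t}=X_{i,t}$, where $(X_{i,0},\dots,X_{i,T})$, $i\le n$, is one initial set of independent paths. The later estimates then depend on $X_{i,t+1}$, which is in general not independent of $X_{i,t}$. The proofs in [5] nevertheless use (I), for example when they replace the conditional expectations of the empirical averages bounding their terms $T_{2,n}$ and $T_{8,n}$ by integrals with respect to $\mu_t$. To obtain (I), it suffices to simulate the starting points anew as well.

## 4. Main results

Write $R_t=\mathbf E\|\hat q_{n,t}-q_t\|_t^2$ and

$$\delta_t=\min_{\pi\in\mathcal P_n}\Big\{\inf_{h\in\mathcal H_\pi}\|h-q_t\|_t^2+L^2\,\frac{\dim\mathcal H_\pi+|\mathcal P_n|}{n}\Big\}.$$

**Theorem 4.1.** *Assume (2.1) and (I). There is a constant $c_T$, depending only on $T$, such that*

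$$R_t\le c_T\sum_{s=t}^{T-1}\delta_s\qquad(0\le t<T).$$

We now turn to the spaces of [5]. Let $\mathcal H_{M,\alpha}$ be the span of those tensor product B-splines of degree $M$ with knots $\alpha\mathbb Z$ whose supports meet $[-A,A]^d$. For $M=0$ these are indicators of half-open cubes. Counting the B-splines gives

$$\dim\mathcal H_{M,\alpha}\le(2A/\alpha+M+2)^d.\tag{4.1}$$

The parameter set is

$$\mathcal P_n=\{(M,2^j): M,j\in\mathbb Z,\ 0\le M\le J,\ |j|\le J\},\tag{4.2}$$

so $|\mathcal P_n|\le6J^2$. Here $J$ is either $\lceil\log n\rceil$, with the natural logarithm as in [5], or $\lceil\log_2n\rceil$.

**Theorem 4.2.** *Assume (2.1) and (I), and use the spline spaces with parameters (4.2). Then $R_t\to0$ as $n\to\infty$, for every $t<T$.*

**Definition 4.3.** Let $p=k+\beta$ with $k\in\mathbb N_0$ and $0<\beta\le1$, and let $C>0$. A function on $\mathbb R^d$ is *$(p,C)$-smooth* if its partial derivatives of total order $k$ exist and are Hölder continuous with exponent $\beta$ and constant $C$.

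**Theorem 4.4.** *In the setting of Theorem 4.2, let $q_0,\dots,q_{T-1}$ be $(p,C)$-smooth. There is a constant $c$, depending only on $A,d,L,p,T$, such that for every $t<T$ and every $n$ with $J\ge k$,*

$$R_t\le c\,\Big(C^{2d/(2p+d)}\,n^{-2p/(2p+d)}+\frac{J^2}{n}+C^2\,4^{-pJ}\Big).\tag{4.3}$$

*Suppose further that $J=\lceil\log n\rceil$ and $(2p+d)\log2\ge1$, or that $J=\lceil\log_2n\rceil$. Then*

$$R_t=O\big(n^{-2p/(2p+d)}\big),$$

*and (1.1) holds with $\mathit{const}=3c$ for all $n\ge n_0(C,d,p)$.*

**Remark 4.5.** Since $R_t\le4L^2$, the bound (1.1) then holds for all $n\ge3$ with a constant that also depends on $C$. Either the constant or the range of $n$ has to depend on $C$, because a constant function is $(p,C)$-smooth for every $C>0$. The order $n^{-2p/(2p+d)}$ is the minimax rate for estimating a $(p,C)$-smooth regression function [12].

## 5. Two counterexamples

The following results show that the two conditions we have made explicit cannot be omitted. They are not used in the proofs of the theorems. Both concern the estimate exactly as defined in [5], with $J=\lceil\log n\rceil$.

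**Proposition 5.1.** *Let $d=1$ and $(2p+1)\log2<1$. There is a problem with $T=1$ that satisfies (2.1), has a $(p,C)$-smooth continuation value for some $C$, and for which*

$$R_0\ge c\,(\log n)^{-2p}\,n^{-2p\log2}$$

*with some $c>0$. In particular, (1.1) fails, although (I) holds.*

**Proposition 5.2.** *Let the starting points be recycled as in Remark 3.1, and let $w_{\max}=0$. Choose the minimizers in step 1 as follows. For $M=0$, a cell without learning points receives the value of $f_t$ at its lower corner. For $M\ge1$, take the coefficient vector of minimal norm. Then there is a problem with $d=4$ and $T=2$ that satisfies (2.1), has $(1/8,C)$-smooth continuation values for some $C$, and for which*

$$\liminf_{n\to\infty}R_0\ge1/64.$$

In the second example the testing sample selects an estimate that is accurate at new points but interpolates the noise at the learning points. The recycled paths then revisit exactly those points. The results of [5] are asserted for every choice of minimizers (see the text after (3.13) there), so the example contradicts Theorems 4.1 and 4.4 of [5] as printed. We make no claim about recycled starting points combined with other particular choices of minimizers.

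## 6. Proofs

We begin with two facts on regression. Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed with $|Y|\le L$. Let $m(x)=\mathbf E[Y\mid X=x]$, and let $\|\cdot\|$ be the $L_2$ norm for the law of $X$. For every fixed bounded $g$,

$$\mathbf E(Y-g(X))^2-\mathbf E(Y-m(X))^2=\|g-m\|^2.\tag{6.1}$$

**Lemma 6.1** (cf. [11]). *Let $\mathcal H$ be a linear space of bounded measurable functions of dimension at most $D$. Let $g$ minimize $\sum_{i\le N}(Y_i-h(X_i))^2$ over $h\in\mathcal H$, chosen by any measurable rule from these $N$ pairs. Then for every $h\in\mathcal H$,*

$$\mathbf E\|T_Lg-m\|^2\le\|h-m\|^2+\frac{8L^2D}{N+1}.$$

*Proof.* Take $N+1$ pairs and put $y=(Y_j)_{j\le N+1}$. Let $P$ be the orthogonal projection of $\mathbb R^{N+1}$ onto $V=\{(h(X_j))_{j\le N+1}:h\in\mathcal H\}$. Then $P_{ii}\ge0$ and $\sum_iP_{ii}\le D$.

Fix $i$, apply the rule to the $N$ pairs other than the $i$th, and let $z\in V$ be the vector of values of the resulting function. The normal equations say that $y-z-(y_i-z_i)e_i$ is orthogonal to $V$, where $e_i$ is the $i$th unit vector. Hence $Py-z=(y_i-z_i)Pe_i$, and the $i$th coordinate gives

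$$(y-Py)_i=(1-P_{ii})(y_i-z_i).$$

The truncated residual $\Delta_i=y_i-T_Lz_i$ satisfies both $|\Delta_i|\le|y_i-z_i|$ and $|\Delta_i|\le2L$. Since $1\le(1-P_{ii})^2+2P_{ii}$, it follows that

$$\Delta_i^2\le(y-Py)_i^2+8L^2P_{ii}.$$

Sum over $i$. As $Py$ is the point of $V$ nearest to $y$,

$$\sum_{i=1}^{N+1}\Delta_i^2\le\sum_{i=1}^{N+1}(Y_i-h(X_i))^2+8L^2D.$$

Every $\Delta_i$ has the law of $Y-T_Lg(X)$. Take expectations, divide by $N+1$ and use (6.1). ∎

**Lemma 6.2.** *Let $g_1,\dots,g_K$ be fixed measurable functions bounded in absolute value by $L$, and let $\hat\ell$ minimize $\sum_{i\le N}(Y_i-g_\ell(X_i))^2$ over $\ell$. Then for every $j$,*

$$\mathbf E\|g_{\hat\ell}-m\|^2\le2\|g_j-m\|^2+\frac{16L^2K}{N}.$$

*Proof.* Put $r_\ell=\|g_\ell-m\|^2$ and

$$Z_\ell=\frac1N\sum_{i=1}^N\big[(Y_i-g_\ell(X_i))^2-(Y_i-m(X_i))^2\big].$$

By (6.1), $\mathbf EZ_\ell=r_\ell$. The $i$th summand is at most $4L|g_\ell-m|(X_i)$ in absolute value, so $\operatorname{Var}Z_\ell\le16L^2r_\ell/N$. If $r_\ell=0$, then $Z_\ell=0$ a.s. Otherwise $r_\ell-2Z_\ell\le(Z_\ell-r_\ell)^2/r_\ell$. Since $Z_{\hat\ell}\le Z_j$, we obtain

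$$r_{\hat\ell}\le2Z_j+\sum_{\ell:\,r_\ell>0}\frac{(Z_\ell-r_\ell)^2}{r_\ell}\qquad\text{a.s.}$$

Take expectations. ∎

We return to the Markov process.

**Lemma 6.3** (cf. [4]). *Let $u=t+w+1\le T$, let $h_{t+1},\dots,h_u$ be bounded and measurable, and put $m(x)=\mathbf E[\vartheta_{t+1:w}(h)(X_{t+1},\dots,X_u)\mid X_t=x]$. Then*

$$\|m-q_t\|_t\le\sum_{s=t+1}^u\|h_s-q_s\|_s.$$

*Proof.* Evaluate (2.3) along the process. Put $a_s(x)=\mathbf E[\vartheta_s\mid X_s=x]$ and $m_s(x)=\mathbf E[\vartheta_{s+1}\mid X_s=x]$, so that $m=m_t$. The Markov property, (2.2) and Jensen's inequality give

$$\|m_{s-1}-q_{s-1}\|_{s-1}\le\|a_s-v_s\|_s\qquad(t<s\le u).$$

For $s=u$ we have $|a_u-v_u|\le|h_u-q_u|$. For $s<u$, the function $a_s$ equals $f_s$ on $\{f_s\ge h_s\}$ and $m_s$ elsewhere. Replace $m_s$ by $q_s$ in this description. The resulting function differs from $v_s$ only where $f_s$ lies between $h_s$ and $q_s$, and there by at most $|h_s-q_s|$. Thus

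$$|a_s-v_s|\le|m_s-q_s|+|h_s-q_s|,$$

and the claim follows by backward induction. ∎

*Proof of Theorem 4.1.* Fix $t$, $w$, $\pi$ and $h\in\mathcal H_\pi$. Let $\mathbf E^*$ denote expectation given the data of the dates after $t$. By (I), the pairs (3.1) are conditionally independent and identically distributed, with design law $\mu_t$ and responses bounded by $L$. Let $m$ be their regression function. Apply Lemma 6.2 given the learning sample, and then Lemma 6.1. Since $n_1,n_2\ge n/5$,

$$\mathbf E^*\|\hat q^w_{n,t}-m\|_t^2\le2\|h-m\|_t^2+80L^2\,\frac{\dim\mathcal H_\pi+|\mathcal P_n|}{n}.$$

Using $(a+b)^2\le2a^2+2b^2$ twice, we get

$$\mathbf E^*\|\hat q^w_{n,t}-q_t\|_t^2\le8\|h-q_t\|_t^2+160L^2\,\frac{\dim\mathcal H_\pi+|\mathcal P_n|}{n}+10\|m-q_t\|_t^2.$$

By Lemma 6.3 and the Cauchy–Schwarz inequality, $\mathbf E\|m-q_t\|_t^2\le T\sum_{s>t}R_s$. Take expectations, optimize over $h$ and $\pi$, and sum over the at most $T$ values of $w$. Whichever $\hat w_t$ is chosen,

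$$R_t\le160\,T\delta_t+10\,T^2\sum_{s>t}R_s.$$

As $R_T=0$, backward induction proves the theorem with $c_T=160T(1+10T^2)^{T-1}$. ∎

For the splines we use only the following basic facts; see [2], Chapter IX, and take tensor products. The B-splines $B_j=B_0(\cdot-j)$, $j\in\mathbb Z^d$, of degree $k$ with integer knots are nonnegative and sum to one, and $B_j$ has support $j+[0,k+1]^d$. Every polynomial $Q$ of degree at most $k$ has a unique expansion $Q=\sum_j\lambda_j(Q)B_j$. From now on the constant $c$ may change from line to line.

**Lemma 6.4.** *If $q$ is $(p,C)$-smooth with $p=k+\beta$, then for every $\alpha>0$ some $h\in\mathcal H_{k,\alpha}$ satisfies $|h-q|\le cC\alpha^p$ on $[-A,A]^d$, where $c$ depends only on $d$ and $p$.*

*Proof.* It suffices to approximate $q$ on $\mathbb R^d$ by a B-spline series and then drop the terms whose supports miss the cube. Since $q(\alpha\,\cdot)$ is $(p,C\alpha^p)$-smooth, we may take $\alpha=1$.

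Uniqueness shows that $\lambda_j$ is linear and $\lambda_j(Q)=\lambda_0(Q(\cdot+j))$. By finite dimensionality, $|\lambda_j(Q)|\le c\sup_{|z-j|\le1}|Q(z)|$. Let $Q_x$ be the Taylor polynomial of $q$ of degree $k$ at $x$, so that $|q(z)-Q_x(z)|\le cC|z-x|^p$. Put $h=\sum_j\lambda_j(Q_j)B_j$. As $q(x)=Q_x(x)$,

$$h(x)-q(x)=\sum_j\lambda_j(Q_j-Q_x)B_j(x).$$

If $B_j(x)\ne0$, then $|x-j|\le(k+1)\sqrt d$, so both $Q_j$ and $Q_x$ are within $cC$ of $q$ on the unit ball around $j$. The right-hand side is therefore a convex combination of numbers bounded in absolute value by $cC$. ∎

*Proof of Theorem 4.2.* Fix $s<T$ and $\varepsilon>0$. Lipschitz functions are dense in $L_2(\mu_s)$. By Lemma 6.4 with $p=1$, there are therefore $j\in\mathbb N$ and $h\in\mathcal H_{0,2^{-j}}$ with $\|h-q_s\|_s^2\le\varepsilon$. For large $n$ we have $(0,2^{-j})\in\mathcal P_n$, and $|\mathcal P_n|/n\to0$. Hence $\limsup_n\delta_s\le\varepsilon$. Thus $\delta_s\to0$, and Theorem 4.1 applies. ∎

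*Proof of Theorem 4.4.* By Theorem 4.1, (4.1) and Lemma 6.4,

$$R_t\le c\,\Big(C^2\alpha^{2p}+\frac{\alpha^{-d}+J^2}{n}\Big)\qquad\text{for every }\alpha\in\{2^{-J},\dots,2^{-1},1\}.$$

For $\alpha_*=(C^2n)^{-1/(2p+d)}$ we have

$$C^2\alpha_*^{2p}=\alpha_*^{-d}/n=C^{2d/(2p+d)}n^{-2p/(2p+d)}.$$

Take the smallest admissible $\alpha\ge\alpha_*$, or $\alpha=1$ if there is none. Then $\min\{1,\alpha_*\}\le\alpha\le\max\{2\alpha_*,2^{-J}\}$, which gives (4.3).

Under either of the further assumptions, $4^{-pJ}\le n^{-2p/(2p+d)}$. Each of the three terms in (4.3) is then $O(n^{-2p/(2p+d)})$. In particular, each is at most $C^{2d/(2p+d)}(\log n/n)^{2p/(2p+d)}$ once $n\ge n_0(C,d,p)$. ∎

This completes the proofs of the theorems.

**Remark 6.5.** Remark 3.1 of [5] permits approximate minimizers in step 1, and the argument covers these too. In Lemma 6.1, let $\tilde g\in\mathcal H$ have a sum of squared residuals within $\eta$ of the minimum. Leave out the $i$th pair and let $b\in V$ be the vector of values of $\tilde g-g$. Pythagoras' theorem gives $\sum_{j\ne i}b_j^2\le\eta$, so $b_i^2=\langle b,Pe_i\rangle^2\le P_{ii}(b_i^2+\eta)$. Consequently,

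$$\min\{b_i^2,4L^2\}\le(1-P_{ii})b_i^2+4L^2P_{ii}\le(\eta+4L^2)P_{ii}.$$

Averaging over $i$ yields $\mathbf E\|T_L\tilde g-T_Lg\|^2\le(\eta+4L^2)D/(N+1)$. For $\eta\le L^2$, only the constants in the theorems change.

It remains to verify the counterexamples. Both use a multiple of the classical Takagi–Landsberg function.

**Lemma 6.6.** *For $0<p<1$ there are a function $G:\mathbb R\to[0,1/8]$, Hölder continuous with exponent $p$, and a constant $c>0$ with the following property. For every univariate spline $h$ of degree $M$ with knots $\alpha\mathbb Z$ and every $\theta\in\mathbb R$,*

$$\int_0^1|T_1h-\theta-G|^2\,dx\ge c\,\big((M+1)\lceil1/\alpha\rceil\big)^{-2p}.$$

*Proof.* Let $G(x)=\kappa\sum_{l\ge0}2^{-lp}\operatorname{dist}(2^lx,\mathbb Z)$, with $\kappa>0$ so small that $G\le1/8$. Hölder continuity follows from $\sum_l2^{-lp}\min\{1,2^l|x-y|\}\le c|x-y|^p$. The first $j$ terms of the series are affine on every dyadic interval of length $2^{-j}$. Summing their slopes gives, for $i\in\mathbb Z$,

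$$G\big((i+y)2^{-j}\big)=G(i2^{-j})+2^{-jp}\big(G(y)+ay\big),\qquad0\le y\le1,\tag{6.2}$$

where $a$ depends on $i$ and $j$, and $|a|\le a_0:=\kappa/(2^{1-p}-1)$.

We have $G(0)=G(1)=0$ and $G(2^{-l})=G(1-2^{-l})\ge\kappa2^{-lp}/2$ for $l\ge1$. Since $p<1$, the continuous function $G(y)+ay$ is not monotone on $[0,1]$ for any $a$. Its $L_2[0,1]$ distance from the set of monotone functions is therefore positive. This distance is continuous in $a$, so it is at least some $\gamma>0$ for all $|a|\le a_0$.

The function $T_1h-\theta$ has at most $\nu=(M+1)\lceil1/\alpha\rceil$ monotone pieces in $(0,1)$. Choose $j$ with $2\nu\le2^j<4\nu$. Then this function is monotone in the interior of at least half of the $2^j$ dyadic intervals of length $2^{-j}$. By (6.2), each of these contributes at least $2^{-j}2^{-2jp}\gamma^2$ to the integral. The total is at least $\gamma^2(4\nu)^{-2p}/2$. ∎

*Proof of Proposition 5.1.* Let $A=L=1$, let $X_0=X_1$ be uniform on $[0,1]$, and let $f_0=f_1=G$. Then $q_0=G$, and (I) holds because there is only one regression date. By Lemma 6.6, every candidate has squared error at least $c((J+1)2^J)^{-2p}$, and $2^J\le2n^{\log2}$. ∎

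*Proof of Proposition 5.2.* Let $A=L=1$. Take $G$ from Lemma 6.6 with $p=1/2$, and regard it as a function of the first coordinate of $x\in\mathbb R^4$. There is a Peano curve $\Phi:[0,1]\to[0,1]^4$ that is Hölder continuous with exponent $1/4$ and maps the uniform distribution to the uniform distribution [10]. Extend it continuously to $\mathbb R$ by constants. Let $U$ be uniform on $[0,1]$, let $\xi$ be an independent fair coin with values in $\{0,1\}$, and set

$$X_0=(U,0,0,0),\qquad X_1=\Phi(U),\qquad X_2=(X_1^{(1)},\xi,0,0).$$

Let $f_0=0$ and $f_1=\frac12+G$. Let $f_2=1-G$ where $x^{(2)}>0$, and $f_2=3G$ elsewhere. Then

$$q_1=f_1,\qquad q_0(x)=\tfrac12+G(\Phi(x^{(1)}))\le\tfrac58.$$

Both functions are Hölder continuous with exponent $1/8$. We omit the superscript $w=0$.

*Date 1.* The pairs $(X_{i,1},Y_{i,1})$ are independent and identically distributed with regression function $q_1$. Consider the candidate with $M=0$ and $\alpha=2^{-J}\le n^{-\log2}$. Its pointwise error on empty cells is $O(\alpha^{1/2})$, and the occupied cells have total measure at most $n\alpha^4$. Its squared $L_2$ error is thus $O(n^{-\log2})$, and Lemma 6.2 gives $R_1=O(n^{-\log2})$.

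On the other hand, Lemma 6.6, applied on lines parallel to the first axis, shows that every candidate with $\alpha\ge n^{-3/5}$ has squared error at least $c\,n^{-3/5}/\log n$. Since $\log2>3/5$, Markov's inequality shows that the selected knot distance is below $n^{-3/5}$ with probability tending to one.

Moreover, the probability that two learning points lie within $(J+1)n^{-3/5}$ of each other in the maximum norm is at most $n^2(2(J+1)n^{-3/5})^4\to0$. Hence, on an event $\Omega_n$ with $\mathbf P(\Omega_n)\to1$, no B-spline of the selected space is nonzero at two learning points. Some B-spline is nonzero at each of them, so the least squares fit interpolates:

$$\hat q_{n,1}(X_{i,1})=Y_{i,1}\qquad(i\le n_1)\quad\text{on }\Omega_n.$$

*Date 0.* The first transition is deterministic, so the new path from $X_{i,0}$ returns to $X_{i,1}$. On $\Omega_n$ the learning responses therefore equal

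$$Y_i'=\max\{f_1(X_{i,1}),Y_{i,1}\}.$$

Given $X_{i,0}$, the variable $Y_i'$ takes the values $1-G(X_{i,1})$ and $\frac12+G(X_{i,1})$ with probability $\frac12$ each. Thus the pairs $(X_{i,0},Y_i')$, considered without conditioning on $\Omega_n$, are independent and identically distributed with constant regression function $3/4$.

Let $g'_\pi$ be the truncated least squares estimates computed from these pairs. On the segment $[0,1]\times\{0\}^3$, which carries $\mu_0$, each spline space contains the constants and has dimension at most $2^{J+1}+J+2$. Lemma 6.1 gives

$$\mathbf E\sum_{\pi\in\mathcal P_n}\|g'_\pi-\tfrac34\|_0^2=O\big(J^2n^{\log2-1}\big)\to0.$$

On $\Omega_n$ the estimate $\hat q_{n,0}$ is one of the $g'_\pi$. Hence $\|\hat q_{n,0}-\frac34\|_0\to0$ in probability. Since $q_0\le5/8$, we conclude that $\liminf_nR_0\ge1/64$. ∎
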